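# THE VANISHING COST OF ROBUSTNESS IN STATIC HEDGING OF BARRIER OPTIONS WITH LONGER-DATED CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruhn and Sachs observed numerically that a static super-hedge of an up-and-out call can be protected against changes of the Heston parameters at a small extra cost. We prove that the whole premium over the model price can be made arbitrarily small if the hedge may also contain calls expiring in a time window, however short, after the barrier option. The finitely many calls are chosen from a continuum of strikes and maturities, positions are unrestricted, and the cost of carry is non-negative. In Heston's model the result holds for every compact parameter set and every correlation in $(-1,1)$. It also holds for smooth elliptic volatility factors reflected in a bounded domain, provided that the long-run cumulants of the return single out today's parameter in the compact uncertainty set. In this class we cover one factor with strictly monotone volatility and constant non-zero correlation. We also cover any number of factors under a spanning condition on the forward variances and a condition on the correlation, which is satisfied when its modulus is below $1/\sqrt2$.

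**Key Words.** *Static Hedging, Barrier Options, Stochastic Volatility, Robust Optimization, Backward Uniqueness.*

**AMS subject classification.** *91G20, 90C34, 60J60, 35B60*

## 1. Introduction.

The seller of a barrier option can avoid continuous trading by buying a portfolio of standard calls and unwinding it once, when the option knocks out or expires. Such a static hedge carries two risks. The proceeds of the liquidation depend on the volatility at that time. They also depend on the model parameters which the market then implies, and these need not be the parameters of today.

Exact static hedges are known when the first risk is absent or cancels by symmetry. The constructions of Derman, Ergener and Kani [14] and of Carr, Ellis and Gupta [10] were extended to one-dimensional Markov models by Andersen, Andreasen and Eliezer [3], Carr and Nadtochiy [12], and Bayraktar and Nadtochiy [6]. Carr and Lee [11] treat stochastic volatility under put-call symmetry, which essentially excludes correlation between stock and volatility. For multi-dimensional diffusions, Akahori, Barsotti and Imamura [2] construct a series of hedges which converges under a smallness condition on the covariance matrix at the barrier. Their payoffs depend on the whole state vector, so in a stochastic volatility model they are not standard options. The model-free hedges of Brown, Hobson and Rogers [8] remove both risks, at the price of the worst calibrated model.

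Giese and Maruhn [18] proposed to compute the cheapest static portfolio which super-replicates the option. Maruhn and Sachs [25] then required super-replication for a whole compact set of future model parameters; see [24] for an empirical study of this approach. In their Heston example the barrier option is worth 1.60% of the spot. An unprotected hedge can lose up to 6.91% when the parameters move, yet the robust hedges cost only 1.62% to 2.17%. They suggest pricing a barrier option by the cost of its robust static hedge. This raises the question of what this cost really is. How much of the premium is forced by stochastic volatility and parameter uncertainty, and how much is due to the choice of instruments?

We answer this question after one change in the problem. The calls in [25] expire no later than the maturity $T$ of the barrier option. We also admit maturities in an open interval $J\subset(T,\infty)$, which may be arbitrarily short. These calls are sold at the latest at time $T$, and the hedge must be robust at that date as well. Our main result, Theorem 2.6, is that with unrestricted positions and non-negative cost of carry

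$$\text{infimal cost of a robust static super-hedge}\;=\;\text{model price under today's parameters}.$$

This holds in Heston's model for every compact parameter set, however large. It also holds in non-affine models with any number of reflected volatility factors, under the identifiability, spanning and correlation conditions of Assumption 2.5. We obtain no rate of convergence, and we make no claim about the problem without the maturities in $J$.

The proof shows that the dual problem has exactly one feasible point. The first step is a rigidity theorem: under an ergodicity assumption, a call surface is not a mixture of later surfaces with different long-run cumulants. One half of the argument is the idea behind the theorems that long rates and long implied volatilities cannot fall [15, 27]. The other half shows that, in our setting, they cannot rise either. In Heston's model this leaves one direction in the parameter space open, which we close by a separate argument. The closest earlier statement known to us is Buehler's result [9] that the mean reversion speed must stay constant in a consistent diffusion model for variance swap curves. Ours covers all four parameters and assumes nothing about their dynamics. The second step shows that call prices determine the joint law of the hitting time and the volatility factors. For non-affine models this rests on a backward uniqueness theorem on a half-cylinder.

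Section 2 contains the problem, the main theorem and the duality. Section 3 eliminates the parameter uncertainty, and Section 4 identifies the hitting distribution. In Section 5 we return to the example of [25].

**Notation.** We write $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. For a finite signed measure $\mu$, $|\mu|$ is its total variation and $\mu(f)=\int f\,d\mu$. The letter $C$ denotes a positive constant which may change from line to line.

## 2. Robust Static Super-Replication.

We first describe the models and the hedging problem and state the main theorem. Subsection 2.2 turns the problem into a uniqueness question for measures.

### 2.1. Description of the Problem.

Let $r\ge0$, let $P$ be a compact metric space of parameters, and let $\mathcal Y\subset\mathbb R^d$ be closed. For each $p\in P$ the factor process $Y$ is a time-homogeneous diffusion in $\mathcal Y$, driven by a $d$-dimensional Brownian motion $W$. The risk-neutral stock price satisfies

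$$dS_t=rS_t\,dt+\sigma_p(Y_t)S_t\Big(\rho_p(Y_t)\cdot dW_t+\sqrt{1-|\rho_p(Y_t)|^2}\,dW^\perp_t\Big).\tag{2.1}$$

Here $W^\perp$ is a Brownian motion independent of $W$, $|\rho_p|<1$, and $\int\sigma_p^2(Y_t)\,dt$ is positive on every time interval.

A *state* is a point $z=(t,s,y,p)$ of $Z=[0,T]\times(0,\infty)\times\mathcal Y\times P$. Let $Q_z$ be the law of model $p$ started from $(s,y)$ at time $t$, and let $E_z$ be its expectation. These laws are strong Markov and measurable in $z$. Today's state is $z_0=(0,S_0,Y_0,p_0)$. We put

$$\Phi_p(h,y,u)=E_{(0,1,y,p)}\big[(e^{-rh}S_h)^u\big].$$

**Assumption 2.1.**

*i) The process $e^{-rt}S_t$ is a martingale, and the law of $S_h$ under $Q_{(0,1,y,p)}$ is weakly continuous in $(h,y,p)$. If $\mathcal Y$ is unbounded, then $\Phi_p(h,y,\frac12)\to0$ as $|y|\to\infty$, uniformly for $p\in P$ and $h$ in compact subsets of $(0,\infty)$.*

*ii) For each $u\in(0,\frac12]$ and each compact interval $H\subset(0,\infty)$, the functions $\Phi_p(\cdot,y,u)$ extend holomorphically to a common complex neighborhood of $H$, on which they are bounded uniformly in $(y,p)$.*

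*iii) There are functions $\Lambda_p(u)$ and $\Psi_p(y,u)>0$ and a constant $C$ such that, for all $p$, $y$, $h$ and $u\in[0,\frac12]$,*

$$e^{-h\Lambda_p(u)}\Phi_p(h,y,u)\le C,\qquad \lim_{h\to\infty}e^{-h\Lambda_p(u)}\Phi_p(h,y,u)=\Psi_p(y,u),\qquad\lim_{u\downarrow0}\Psi_p(y,u)=1 .$$

*Moreover $\Lambda_p(u)$ is continuous in $(p,u)$, and each $\Lambda_p$ is real analytic on a neighborhood of $[0,\frac12]$.*

Part iii) is a long-run factorization in the spirit of Hansen and Scheinkman [19]. The function $\Lambda_p$ is the long-run cumulant generating function of the discounted log-return. Two classes of models will be studied in detail.

**Example 2.2.**

**(H)** *Heston's model* [21]. Here $\mathcal Y=[0,\infty)$, $\sigma_p(y)=\sqrt y$, the correlation $\rho$ is constant and

$$dY_t=\kappa(\theta-Y_t)\,dt+\xi\sqrt{Y_t}\,dW_t .$$

The set $P$ is any compact set of parameters $p=(\kappa,\theta,\xi,\rho)\in(0,\infty)^3\times(-1,1)$. The Feller condition is not required.

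**(R)** *Reflected factors.* Here $\mathcal Y$ is the closure of a bounded connected open set with smooth boundary. The process $Y$ solves $dY_t=\alpha_p(Y_t)\,dt+\beta_p(Y_t)\,dW_t$ in the interior. At the boundary it is reflected in the conormal direction $\beta_p\beta_p^Tn$, where $n$ is the inner normal. The matrices $\beta_p(y)$ are invertible and $\sigma_p>0$. The functions $\alpha_p,\beta_p,\sigma_p,\rho_p$ are smooth on $\mathcal Y$, and they and their $y$-derivatives are continuous in $(y,p)$.

We recall the standard facts which we use about these models. In case (H), for real $u$,

$$\Phi_p(h,y,u)=e^{A+By},\qquad\partial_hB=R_p(u,B),\quad\partial_hA=\kappa\theta B,\quad A|_{h=0}=B|_{h=0}=0,\tag{2.2}$$

where $R_p(u,w)=\frac12\xi^2w^2+(\rho\xi u-\kappa)w+\frac12(u^2-u)$. This formula holds until $B$ explodes, and $\Phi_p=\infty$ after that time [4, 22].

In case (R), the operators $U^u_hf(y)=E_{(0,1,y,p)}[(e^{-rh}S_h)^uf(Y_h)]$, $u\in\mathbb C$, form the semigroup generated by

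$$L_uf=\tfrac12\operatorname{tr}(\beta\beta^T\nabla^2f)+(\alpha+u\sigma\beta\rho)\cdot\nabla f+\tfrac12(u^2-u)\sigma^2f\tag{2.3}$$

with the conormal Neumann condition. It is strongly continuous on $C(\mathcal Y)$ and holomorphic on $L^2(\mathcal Y)$. For real $u$ and $h>0$ it has a strictly positive kernel, which is continuous in all variables including $p$. For $u=0$ and $h\le T$ the kernel is at most $Ch^{-d/2}$. See [23, 26, 28].

**Lemma 2.3.** *The models (H) and (R) satisfy Assumption 2.1.*

*Proof.* The martingale property and the weak continuity are classical in both cases [4, 28].

In case (H), let $u\in[0,\frac12]$ and put

$$\gamma^2=(\kappa-\rho\xi u)^2+\xi^2(u-u^2),\qquad b_\pm=\frac{\kappa-\rho\xi u\pm\gamma}{\xi^2},\qquad q=\frac{b_-}{b_+},$$

with $\gamma>0$. Then $b_-\le0<b_+$, and $b_-=0$ only for $u=0$. The solution of (2.2) is

$$B=b_-\frac{1-e^{-\gamma h}}{1-qe^{-\gamma h}},\qquad A=\kappa\theta b_-h+\frac{2\kappa\theta}{\xi^2}\log\frac{1-q}{1-qe^{-\gamma h}} .\tag{2.4}$$

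For $u>0$ the function $B$ is negative and bounded away from zero on $H\times P$, which gives i). For the same reason $\operatorname{Re}B\le0$ on a complex neighborhood of $H$, where $A$ is bounded. This gives ii). Part iii) holds with $\Lambda_p=\kappa\theta b_-$ and $\Psi_p=(1-q)^{2\kappa\theta/\xi^2}e^{b_-y}$.

In case (R) we have $\Phi_p(h,\cdot,u)=U^u_{h_1}U^u_{h-h_1}1$ with $h_1=\frac12\min H$. The forms of the operators $L_u$ are sectorial uniformly in $p$. Hence $U^u_{h-h_1}1$ is holomorphic and bounded in $L^2$ near $H$, uniformly in $p$. Since $U_{h_1}^u:L^2\to C(\mathcal Y)$ is uniformly bounded, ii) follows.

By the Perron–Frobenius theorem for positive kernels, $U^u_1$ has a simple dominant eigenvalue $e^{\Lambda_p(u)}$ with eigenfunction $e>0$, and $e^{-h\Lambda_p(u)}U^u_h1$ converges to the spectral projection $\Psi_p(\cdot,u)>0$ of the constant $1$. The kernel of $U_1^u$ lies between two positive constants, uniformly in $p$ and $u\in[0,\frac12]$. Therefore $e^{-h\Lambda_p(u)}U_h^u1\le\max e/\min e\le C$. Finally, $U^u_1$ is norm continuous in $(p,u)$ and entire in $u$. Perturbation theory for a simple eigenvalue gives the remaining statements, because $\Psi_p(\cdot,0)=1$. □

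Now fix a barrier $D>S_0$ and let $\tau$ be the first time at which $S$ reaches $D$. The hedge is liquidated at time $\tau\wedge T$. The possible states at this time form the set $\Gamma=\Gamma_1\cup\Gamma_2$, where

$$\Gamma_1=[0,T)\times\{D\}\times\mathcal Y\times P,\qquad\Gamma_2=\{T\}\times(0,D]\times\mathcal Y\times P .$$

Let $\pi_0$ be the law of $(\tau\wedge T,S_{\tau\wedge T},Y_{\tau\wedge T},p_0)$ under $Q_{z_0}$. The discounted value of the call with strike $K'$ and maturity $T'$ is

$$c_{K',T'}(z)=e^{-rT'}E_z(S_{T'}-K')^+\quad\text{for }t\le T',\qquad c_{K',T'}(z)=0\quad\text{for }t>T'.$$

**Definition 2.4.** *Fix a non-empty open interval $J\subset(T,\infty)$. A call is admissible if $T'<T$ and $K'\ge D$, or if $T'\in\{T\}\cup J$ and $K'\ge0$. A static portfolio $\Pi$ is a finite linear combination of the constant $1$ (the bond) and admissible functions $c_{K',T'}$. For a bounded Borel function $g$ on $\Gamma$, the "robust static super-replication price" is*

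$$V_P(g)=\inf\{\Pi(z_0):\ \Pi\text{ is a static portfolio and }\Pi\ge g\text{ on }\Gamma\}.\tag{2.5}$$

The restriction $K'\ge D$ for $T'<T$ is taken from [25]. It ensures that calls which expire before the liquidation are worthless.

The up-and-out call $C_{uo}=(S_T-K)^+1_{\{\tau>T\}}$ corresponds to the upper semicontinuous function $g_{uo}=e^{-rT}(s-K)^+1_{\Gamma_2}$. Since $\log S_T$ is conditionally Gaussian given $W$, it has no atoms, and $\pi_0(g_{uo})=e^{-rT}E_{z_0}C_{uo}$. For a fixed list of calls with $T'\le T$, problem (2.5) with $g=g_{uo}$ is the robust problem (3.1) of [25].

Heston's model needs no further hypothesis. For reflected factors we use the following one, in which $\alpha,\beta,\sigma,\rho$ and $U^0_h$ refer to today's parameter $p_0$.

**Assumption 2.5.** *For every $p\ne p_0$ in $P$ we have $\Lambda_p\not\equiv\Lambda_{p_0}$. In addition, one of the following holds.*

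*a) We have $d=1$, $\sigma$ is strictly monotone, and $\rho$ is a non-zero constant.*

*b) The constant $1$ and the forward variances $U^0_h\sigma^2$, $h\ge0$, span a dense subspace of $C(\mathcal Y)$, and there is a smooth real function $F$ with*

$$|\sigma\rho-\beta^T\nabla F|^2<\sigma^2(1-|\rho|^2)\quad\text{on }\mathcal Y.\tag{2.6}$$

Condition (2.6) holds with $F=0$ if $|\rho|<1/\sqrt2$. It holds for arbitrary correlation if $\sigma(\beta^T)^{-1}\rho$ is a gradient, and thus always if $d=1$.

To illustrate the spanning condition, suppose that $Y$ is reversible with simple spectrum, as is reflected Brownian motion in a generic domain [20]. The eigenfunction expansion of $U^0_h\sigma^2$ then shows that the condition holds unless $\sigma^2$ is orthogonal to some eigenfunction. This excludes only countably many hyperplanes of functions $\sigma^2$.

**Theorem 2.6.** *Consider model (H), or model (R) under Assumption 2.5. Let $r\ge0$ and let $J\subset(T,\infty)$ be any non-empty open interval. Then*

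$$V_P(g)=\pi_0(g)$$

*for every bounded upper semicontinuous function $g$ on $\Gamma$. In particular, for every $\varepsilon>0$ there is a portfolio of the bond and finitely many admissible calls which super-replicates the up-and-out call for all $y\in\mathcal Y$ and all $p\in P$, and which costs at most $e^{-rT}E_{z_0}C_{uo}+\varepsilon$. In case (R) the calls with maturities in $J$ suffice.*

Replacing $g$ by $-g$ gives the same result for the sub-replication of lower semicontinuous claims, such as $g_{uo}1_{\{s<D\}}$. Hence the robust static upper and lower prices of the barrier option coincide. The theorem also covers rebates and claims which depend on the volatility or the parameters at liquidation. Its proof is completed at the end of Section 4.

### 2.2. Dual Equivalence.

Every static portfolio is bounded and continuous on $\Gamma$. This follows from Assumption 2.1 i) and put-call parity; for $T'<T$, note that the value at $t=T'$ is $(D-K')^+=0$. Let $\mathcal M_P$ be the set of Borel probability measures $\pi$ on $\Gamma$ such that

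$$\pi(\Pi)=\Pi(z_0)\quad\text{for all static portfolios }\Pi .$$

The strong Markov property at $\tau\wedge T$ shows that $\pi_0\in\mathcal M_P$. The next theorem is the usual Hahn–Banach duality, with an additional argument because $\Gamma$ is not compact.

**Theorem 2.7.** *Under Assumption 2.1, $V_P(g)=\max_{\pi\in\mathcal M_P}\pi(g)$ for every bounded upper semicontinuous $g$. The same is true if only the maturities in $J$ are admitted.*

*Proof.* Integrating $\Pi\ge g$ gives $V_P(g)\ge\pi(g)$ for all $\pi\in\mathcal M_P$.

Conversely, $V_P$ is a finite sublinear functional on the bounded Borel functions, and $V_P(\Pi)=\Pi(z_0)$. By the Hahn–Banach theorem there is a linear functional $\ell\le V_P$ with $\ell(g)=V_P(g)$. It is positive, and $\ell(\Pi)=\Pi(z_0)$ for all $\Pi$.

Fix $T'\in J$. By put-call parity, $\Pi_k(z)=E_z(1-S_{T'}/k)^+$ is a static portfolio for every $k>0$. It is non-negative, and $\Pi_k(z_0)\to0$ as $k\to0$. From $\min\{1,a\}\le\sqrt a$ we get

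$$\Pi_k(z)\ge1-(se^{rT'}/k)^{1/2}\,\Phi_p(T'-t,y,\tfrac12).$$

By Assumption 2.1 i) the set $\{\Pi_k\le\frac12\}\subset\Gamma$ is therefore compact. Moreover $\ell(1_{\{\Pi_k>1/2\}})\le2\Pi_k(z_0)$. Thus $\ell$ is tight, and on bounded continuous functions it is given by a probability measure $\pi$, which belongs to $\mathcal M_P$. Choose bounded continuous functions $g_n\downarrow g$. Then $V_P(g)=\ell(g)\le\ell(g_n)=\pi(g_n)\downarrow\pi(g)$. □

A measure in $\mathcal M_P$ is a distribution of liquidation scenarios which is compatible with today's call prices. To prove Theorem 2.6 we show that $\pi_0$ is the only one.

## 3. Elimination of the Parameter Uncertainty.

In this section only the maturities in $J$ are used, and the barrier plays no role. We call a probability measure $\pi$ on $Z$ *consistent* if

$$\pi(c_{K',T'})=c_{K',T'}(z_0)\quad\text{for all }K'\ge0,\ T'\in J.$$

Every $\pi\in\mathcal M_P$ is consistent. The choice $K'=0$ shows that $s$ is $\pi$-integrable.

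### 3.1. Rigidity of the Long-Run Cumulants.

A short window of maturities already determines all later ones.

**Lemma 3.1.** *Under Assumption 2.1, every consistent $\pi$ satisfies*

$$\int Q_z(S_{T'}\in\cdot)\,\pi(dz)=Q_{z_0}(S_{T'}\in\cdot)\quad\text{for all }T'\ge T.\tag{3.1}$$

*Proof.* Call prices determine distributions, so (3.1) holds for $T'\in J$. For these $T'$ and $u\in(0,\frac12]$ it follows that

$$\int(e^{-rt}s)^u\,\Phi_p(T'-t,y,u)\,\pi(dz)=S_0^u\,\Phi_{p_0}(T',Y_0,u).\tag{3.2}$$

For $T'>T$ the argument $T'-t$ stays in the compact interval $[T'-T,T']\subset(0,\infty)$. By Assumption 2.1 ii) both sides of (3.2) are real analytic in $T'\in(T,\infty)$, so they agree there. The moments of order $u\in(0,\frac12]$ determine a law on $(0,\infty)$. This gives (3.1) for $T'>T$, and the case $T'=T$ follows by continuity of the paths. □

**Theorem 3.2.** *Let Assumption 2.1 hold and put $P_0=\{p\in P:\Lambda_p=\Lambda_{p_0}\text{ on }[0,\frac12]\}$. Then every consistent measure is concentrated on $\{p\in P_0\}$. Consequently $V_P(g)=V_{P_0}(g)$ for every bounded upper semicontinuous $g$.*

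*Proof.* Fix $u\in(0,\frac12]$, multiply (3.2) by $e^{-T'\Lambda_{p_0}(u)}$ and let $T'\to\infty$. The right side tends to $S_0^u\Psi_{p_0}(Y_0,u)$. The integrand on the left is

$$(e^{-rt}s)^ue^{-t\Lambda_p(u)}\cdot e^{T'(\Lambda_p(u)-\Lambda_{p_0}(u))}\cdot\Big[e^{-(T'-t)\Lambda_p(u)}\Phi_p(T'-t,y,u)\Big].$$

The bracket has a positive limit. By Fatou's lemma, $\Lambda_p(u)\le\Lambda_{p_0}(u)$ holds $\pi$-almost surely. The integrand is then bounded by $C(1+s)$, and dominated convergence gives

$$\int1_{\{\Lambda_p(u)=\Lambda_{p_0}(u)\}}\,(e^{-rt}s)^ue^{-t\Lambda_{p_0}(u)}\,\Psi_p(y,u)\,\pi(dz)=S_0^u\,\Psi_{p_0}(Y_0,u).$$

Now let $u\downarrow0$. If $p\notin P_0$, then by analyticity $\Lambda_p(u)\ne\Lambda_{p_0}(u)$ for all small $u>0$. Since $\Lambda_{p_0}(0)=0$, the integrand converges to $1_{\{p\in P_0\}}$, and it is still bounded by $C(1+s)$. The right side tends to $1$. Hence $\pi(p\in P_0)=1$.

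The set $P_0$ is compact and $\mathcal M_P=\mathcal M_{P_0}$, so the last claim follows from Theorem 2.7. □

The following heuristic explains the theorem. Let $N_h$ be the power claim with maturity $h$ and discounted payoff $e^{-h\Lambda_{p_0}(u)}(e^{-rh}S_h)^u$. For small $u$ and large $h$, the calendar butterfly $1-2N_h+N_{2h}$ is worth about

$$\big(1-e^{h(\Lambda_p(u)-\Lambda_{p_0}(u))}\big)^2 .$$

It costs almost nothing today, and it gains whichever way the long-run cumulants move.

### 3.2. The Remaining Direction in Heston's Model.

The long-maturity Heston smile depends on only three combinations of the four parameters; compare [17]. So Theorem 3.2 does not yet identify $p_0$. We exclude faster mean reversion by moment explosions, and slower mean reversion by the polynomial structure of the model [13].

**Theorem 3.3.** *In model (H) every consistent measure $\pi$ is concentrated on $\{p=p_0\}$. Moreover $\int e^{\eta(|\log s|+y)}\,\pi(dz)<\infty$ for some $\eta>0$.*

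*Proof. Step 1: the set $P_0$.* The equation $R_p(u,b_-)=0$ reads

$$\frac{\xi^2}{2\kappa^2\theta^2}\Lambda_p^2+\frac{\rho\xi}{\kappa\theta}\,u\Lambda_p-\frac1\theta\Lambda_p+\frac{u^2-u}2=0 .$$

For $p\in P_0$, subtract the same equation for $p_0$ and divide by $\Lambda_p$, which is non-zero for $u\in(0,\frac12]$. This gives a linear relation between $\Lambda_p$, $u$ and $1$. The function $\Lambda_p$ is not affine, because $\gamma^2$ is a quadratic polynomial in $u$ with negative leading coefficient. So the relation is trivial, which means that

$$p=(c\kappa_0,\theta_0,c\xi_0,\rho_0)\quad\text{for some }c>0.$$

By Theorem 3.2 this holds $\pi$-almost surely. Note that then $R_p(u,w)=R_{p_0}(u,cw)$.

*Step 2: $c\le1$.* Let $u_-<0$ be the negative root of $\gamma^2$ for the parameter $p_0$. On $[u_-,0)$ we have $(\kappa_0-\rho_0\xi_0u)^2\ge\xi_0^2(u^2-u)>0$, so $\kappa_0-\rho_0\xi_0u$ stays positive there. Thus $R_{p_0}(u_-,\cdot)$ has a positive double root.

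For $u<u_-$ the polynomial $R_{p_0}(u,\cdot)$ is positive, and the moment of order $u$ in model $p_0$ explodes at the time

$$T^*(u)=\int_0^\infty\frac{dw}{R_{p_0}(u,w)}<\infty .$$

In model $p$ it explodes at $T^*(u)/c$. By Fatou's lemma, $T^*(u)\to\infty$ as $u\uparrow u_-$. If $T<T'<T^*(u)$, then (3.1) shows that $E_zS_{T'}^u<\infty$ for $\pi$-almost all $z$. Hence $c\,(T^*(u)-T)\le T^*(u)$ almost surely. Letting $u\uparrow u_-$ along a sequence gives $c\le1$.

*Step 3: exponential moments.* Fix $u\in(u_-,0)$ and $T'>T$. The moment of order $u$ in (3.1) is finite. In (2.2), with $h=T'-t$, we have $A\ge0$ and $B\ge b$ for a constant $b>0$, uniformly in $t\le T$ and $p\in P_0$. So $s^ue^{by}$ is $\pi$-integrable. Since $s$ is integrable too, Hölder's inequality gives the second claim of the theorem.

*Step 4: the fastest decaying term.* Let $X=\log(S/D)$. The generator of $(X,Y)$ is

$$\mathcal L=\tfrac12y(\partial_x^2-\partial_x)+r\partial_x+\rho\xi y\,\partial_x\partial_y+\tfrac12\xi^2y\,\partial_y^2+\kappa(\theta-y)\partial_y .\tag{3.3}$$

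Fix $n\ge1$. The operator $\mathcal L$ preserves the polynomials of degree at most $n$, and their expectations are given by its matrix exponential. In the lexicographically ordered basis $x^jy^k$ it is triangular, with diagonal entries $-k\kappa$. The eigenvalue $-n\kappa$ is simple, and its eigenfunction is a monic polynomial $l_n^p(y)$ of degree $n$. Therefore

$$E_zX_{T'}^n=\sum_{k=0}^{n-1}q_k(z,T')\,e^{-k\kappa T'}+a_n\,l^p_n(y)\,e^{-n\kappa(T'-t)},\tag{3.4}$$

where the $q_k$ are polynomials of bounded degree in $(T',t,x,y)$ whose coefficients are continuous in $p$. On the terms of top degree, $\mathcal L$ acts as $-\frac12y\partial_x-\kappa y\partial_y$. The part of (3.4) of degree $n$ in $(x,y)$ is thus

$$\Big(x-\frac{y}{2\kappa}\big(1-e^{-\kappa(T'-t)}\big)\Big)^n ,$$

which shows that $a_n=(2\kappa)^{-n}\ne0$.

By Step 3 we may integrate (3.4) against $\pi-\delta_{z_0}$, and by (3.1) the result is zero for all $T'>T$. Since $\kappa\le\kappa_0$ almost surely, the sum over $k$ contributes the Laplace transform of a distribution supported in $[0,(n-1)\kappa_0]$. The last term contributes the Laplace transform of a finite signed measure on $[0,n\kappa_0]$. By uniqueness of Laplace transforms, this measure has no atom at $n\kappa_0$. With $l_n=l_n^{p_0}$ this means

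$$\int_{\{p=p_0\}}e^{n\kappa_0t}\,l_n(y)\,\pi(dz)=l_n(Y_0)\qquad\text{for all }n\ge1.\tag{3.5}$$

*Step 5: the missing mass.* Let $\varepsilon=\pi(p\ne p_0)$, and define

$$\nu_0=Q_{z_0}(Y_T\in\cdot),\qquad\nu_1=\int_{\{p=p_0\}}Q_z(Y_T\in\cdot)\,\pi(dz).$$

Let $\nu_\infty$ be the stationary gamma law of $Y$ under $p_0$. For $n\ge1$ we have $\nu_\infty(l_n)=0$, and (3.5) gives $\nu_1(l_n)=\nu_0(l_n)$. So the probability measures $\nu_1+\varepsilon\nu_\infty$ and $\nu_0$ have the same moments.

The scaled noncentral chi-squared law $\nu_0$ integrates $e^{wy}$ for all $w<2\kappa_0/(\xi_0^2(1-e^{-\kappa_0T}))$. It is therefore determined by its moments, and $\varepsilon\nu_\infty\le\nu_0$ follows. But $\nu_\infty$ does not integrate $e^{wy}$ for $w=2\kappa_0/\xi_0^2$. Hence $\varepsilon=0$. □

Theorem 3.3 has a consequence which does not involve barriers. Suppose that the discounted market prices of the calls with maturities in $J$ are martingales. Suppose also that they are Heston prices today and at one stopping time not later than $T$, with parameters in a compact set. Then the law of the state at that time is consistent, so all four parameters are almost surely unchanged.

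## 4. Identification of the Hitting Distribution.

Let the hypotheses of Theorem 2.6 hold and let $\pi\in\mathcal M_P$. By Section 3, $\pi$ is concentrated on $\{p=p_0\}$, so we drop the parameter. We use the coordinate $x=\log(s/D)$ and write $\mathcal L$ for the generator of $(X,Y)$.

### 4.1. Reduction to the Region Above the Barrier.

Let $\mu$ and $\nu$ be the restrictions of $\pi-\pi_0$ to $\Gamma_1$ and $\Gamma_2$. We regard $\nu$ as a signed measure on $(-\infty,0]\times\mathcal Y$. Restarting the model from $\mu$ defines the signed measures

$$m_{t'}=\int_{\{t\le t'\}}Q_z\big((X_{t'},Y_{t'})\in\cdot\big)\,\mu(dz),\qquad m(dt',dx,dy)=m_{t'}(dx,dy)\,dt',\qquad0\le t'\le T.$$

Let $f(t',x,y)$ be smooth and zero for $x\le0$, and in case (R) let it satisfy the boundary condition. Itô's formula, integrated against $\mu$, gives

$$m_T\big(f(T,\cdot)\big)=m\big(\partial_{t'}f+\mathcal Lf\big).\tag{4.1}$$

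We use this for functions which, together with their derivatives, grow at most polynomially in $y$ in case (H) and at most exponentially in $x$ in case (R). All terms are then integrable, by Theorem 3.3 and by the boundedness of $\sigma$, respectively.

The next lemma is a special case of the uniqueness of balayage in potential theory [7]. We give a direct proof.

**Lemma 4.1.** *If $m$ vanishes on $\{x>0\}$, then $\mu=0$.*

*Proof.* For a process started at time $t$, let $O_{t'}=\int_t^{t'}1_{\{X_h>0\}}\,dh$. For a function $f$ write $f_{t'}=f(t',X_{t'},Y_{t'})$. The hypothesis says that $\mu$ annihilates $z\mapsto E_z\int_t^Tf_{t'}\,dO_{t'}$ for every bounded Borel function $f$.

Let $f$ be bounded and continuous, and put

$$f^{n}(z)=E_z\int_t^Tne^{-nO_{t'}}f_{t'}\,dO_{t'} .$$

Then $|f^n|\le\sup|f|$. The Markov property and Fubini's theorem give

$$f^n(z)=E_z\int_t^Tn(f-f^n)_{t'}\,dO_{t'} ,$$

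and so $\mu(f^n)=0$.

For $z\in\Gamma_1$ we have $X_{t'}=r(t'-t)+N_{t'}-\frac12\langle N\rangle_{t'}$, where $N$ is a continuous martingale with strictly increasing quadratic variation. Write $N$ as a time-changed Brownian motion. Since $r\ge0$, the process $X$ takes positive values immediately after $t$, and $O_{t'}>0$ for all $t'>t$. Hence $f^n\to f$ on $\Gamma_1$, and $\mu(f)=0$. □

### 4.2. Heston's Model.

Here we use the calls which expire before $T$.

**Lemma 4.2.** *In model (H) we have $\mu=0$ and $\nu=0$.*

*Proof.* Let $M_n$ be the image of $y^nm$ under $(t',x,y)\mapsto(t',x)$, restricted to $(0,T)\times(0,\infty)$. Calls with $T'<T$ and $K'\ge D$ vanish on $\Gamma_2$. Hence $\int(De^x-K')^+dm_{T'}=0$ for these calls, and differentiating twice in $K'$ gives $M_0=0$.

Suppose that $M_0=\dots=M_n=0$. Apply (4.1) to $f=\chi_1(t')\chi_2(x)y^n$, where $\chi_1$ and $\chi_2$ are test functions on $(0,T)$ and $(0,\infty)$. By (3.3) only one term raises the power of $y$, so

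$$M_{n+1}\big(\chi_1\,(\chi_2''-\chi_2')\big)=0 .$$

Thus the measure $\int\chi_1(t')\,M_{n+1}(dt',\cdot)$ on $(0,\infty)$ has a density $a_1+a_2e^{-x}$.

Under the share measure $Y$ is again a square-root process, with drift $\kappa\theta-(\kappa-\rho\xi)y$. Therefore $E_z[e^{X_{t'}}Y_{t'}^{n+1}]\le C(1+y^{n+1})$ on $\Gamma_1$, and by Theorem 3.3 the function $e^x$ is $|M_{n+1}|$-integrable. This forces $a_1=a_2=0$. By induction all $M_n$ vanish.

Since $|\mu|$ has an exponential moment in $y$, so does $|m|$. A signed measure with an exponential moment is zero if all its moments vanish. Hence $m=0$ on $\{x>0\}$, and $\mu=0$ by Lemma 4.1.

Now (3.2) for $\pi$ and $\pi_0$ gives $\int e^{ux+B(h,u)y}\,d\nu=0$ for all $h>0$ and $u\in(0,\frac12]$. By (2.4) the points $(u,B(h,u))$ cover an open set, so $\nu=0$. □

### 4.3. Reflected Factors.

Outside the polynomial models the recursion above does not close. We proceed backward from time $T$ instead, and use only the maturities in $J$. The first step is to show that they determine the joint law of stock and factors at time $T$.

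**Lemma 4.3.** *In model (R), under Assumption 2.5, the signed measure $\Delta=m_T+\nu$ is zero.*

*Proof.* The measure $\Delta$ is the difference of the laws of $(X_T,Y_T)$ obtained from $\pi$ and from $\pi_0$. By (3.1) both have the $x$-marginal $Q_{z_0}(X_T\in\cdot)$, which has all exponential moments. So $\Delta_u=\int e^{ux}\Delta(dx,\cdot)$ is an entire function of $u$ with values in the complex measures on $\mathcal Y$. By (3.1) and the Markov property,

$$\Delta_u(U^u_h1)=0\qquad\text{for all }h\ge0,\ u\in\mathbb C.\tag{4.2}$$

It suffices to show that $\Delta_u\equiv0$.

*Case b).* Suppose that $\Delta_u=u^k(\Delta^*+O(u))$ near $u=0$, with $\Delta^*\ne0$. We have $\partial_hU^u_h1=\frac12(u^2-u)U^u_h\sigma^2$. Hence (4.2) gives $\Delta_u(1)=\Delta_u(U^u_h\sigma^2)=0$ for $u\ne0,1$. Divide by $u^k$ and let $u\to0$. Then $\Delta^*$ annihilates $1$ and all $U^0_h\sigma^2$, which contradicts the spanning condition.

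*Case a).* After a smooth change of the variable $y$ we may assume that $\mathcal Y=[0,l]$, that $\beta=1$ and that $\sigma$ is strictly decreasing. For real $u$ put

$$b=\alpha+u\rho\sigma,\qquad w(y)=\exp\int_0^yb,\qquad v=\tfrac12(u^2-u)\sigma^2 .$$

Then $L_uf=\frac12w^{-2}(w^2f')'+vf$ is a regular Sturm–Liouville operator in $L^2(w^2dy)$. Its eigenvalues $\lambda_0>\lambda_1>\dots$ are simple. They are real analytic in $u\in\mathbb R$, and so are the eigenfunctions $e_n$ normalized by $e_n(0)=1$. We claim that

$$I_n(u)=\int_0^le_nw^2\,dy\quad\text{does not vanish identically in }u.\tag{4.3}$$

Given (4.3), all $I_n(u)$ are non-zero for $u$ outside a countable set. For $h>0$ the expansion of $U^u_h1$ converges uniformly, and (4.2) becomes

$$\sum_ne^{h\lambda_n}I_n(u)\,\|e_n\|^{-2}\,\Delta_u(e_n)=0 .$$

Uniqueness for Dirichlet series gives $\Delta_u(e_n)=0$ for all $n$. The $e_n$ span a dense subspace of $C[0,l]$. So $\Delta_u=0$ for these $u$, and then for all $u$.

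It remains to prove (4.3). This is clear for $n=0$, since $e_0>0$. Let $n\ge1$ and suppose that $I_n\equiv0$. Integrating the eigenvalue equation against $w^2$ gives $\int\sigma^2e_nw^2\,dy=0$ for $u\ne0,1$. With $\varphi=e_nw$ we obtain

$$\int_0^l\big(\sigma^2-\sigma^2(y_*)\big)\,\varphi\,w\,dy=0\qquad\text{for every }y_*\in[0,l].\tag{4.4}$$

We derive a contradiction by letting $|u|\to\infty$ with $u\rho>0$. The function $\varphi$ solves

$$\varphi''=u^2q_u\varphi,\qquad q_u=u^{-2}(2\lambda_n-2v+b^2+b').$$

In terms of $\psi=fw$, the quadratic form of $2L_u$ is

$$-\int\psi'^2\,dy+\int(2v-b^2-b')\,\psi^2\,dy+b(l)\psi(l)^2-b(0)\psi(0)^2 ,$$

and $2v-b^2-b'=u^2(1-\rho^2)\sigma^2+O(|u|)$. For large $|u|$ we have $b(0)>0$. The min-max principle on the hyperplane $\psi(l)=0$ then gives

$$2\lambda_n\le2\lambda_1\le u^2(1-\rho^2)\sigma^2(0)+O(|u|).$$

Fixed $(n+1)$-dimensional spaces of test functions with support near $0$ give the matching lower bound up to $o(u^2)$. Hence

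$$q_u\to(1-\rho^2)\big(\sigma^2(0)-\sigma^2\big)\quad\text{uniformly on }[0,l].\tag{4.5}$$

Let $\eta=\frac14|\rho|\min\sigma$. By (4.5) there is a $\delta\in(0,l/3)$ such that, for all large $|u|$, we have $|q_u|\le\eta^2$ on $[0,3\delta]$ and $q_u>0$ on $[\delta,l]$.

The second property implies that $\varphi$ has at most one zero in $[\delta,l]$. Let $y_*$ be this zero, or $y_*=\delta$ if there is none. Since $\sigma$ is strictly decreasing and the zeros of $\varphi$ are simple, the integrand in (4.4) has constant sign on $[\delta,l]$. One of the two outer thirds of $[2\delta,3\delta]$, which we call $H$, has distance at least $\delta/6$ from $y_*$. On $H$ the factor $|\sigma^2-\sigma^2(y_*)|$ is bounded below by a positive constant independent of $u$. So (4.4) implies

$$\int_H|\varphi|\,w\,dy\le C\int_0^\delta|\varphi|\,w\,dy.\tag{4.6}$$

The first property shows that $N=(\varphi^2+\varphi'^2/(\eta u)^2)^{1/2}$ satisfies $|N'|\le\eta|u|N$ on $[0,3\delta]$. Take a subinterval of $H$ of length $1/(\eta|u|)$ and rescale it to length one. The inequality $\|f\|_{C^1}\le C(\|f\|_{L^1}+\|f''\|_{L^1})$ then shows that $N\le C|u|\int_H|\varphi|\,dy$ on this subinterval. Therefore

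$$\sup_{[0,\delta]}|\varphi|\le C|u|\,e^{3\eta\delta|u|}\int_H|\varphi|\,dy,\qquad\text{while}\qquad\sup_{[0,\delta]}w\le Ce^{-4\eta\delta|u|}\inf_Hw .$$

The right side of (4.6) is thus at most $C|u|e^{-\eta\delta|u|}$ times the left side, which is positive. This is impossible for large $|u|$, and (4.3) follows. □

Since $\nu$ is supported in $\{x\le0\}$, the lemma shows that $m_T=0$ on $\{x>0\}$. We have to carry this information to earlier times without any boundary condition at $x=0$. For the heat operator in a half-space such a result is due to Escauriaza, Seregin and Šverák [16]. Our operator has variable leading coefficients, but it is invariant under translations in $x$. This allows a resolvent argument of the type introduced by Agmon and Nirenberg [1].

**Theorem 4.4.** *Consider model (R) and assume (2.6). Let $\mu$ be any finite signed measure on $[0,T)\times\{D\}\times\mathcal Y$, and define $m_{t'}$ and $m$ as above. If $m_T=0$ on $\{x>0\}$, then $\mu=0$.*

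*Proof.* Fix $\zeta\in\mathbb R$ and let $\hat m=\int_0^Te^{-\zeta t'}m_{t'}\,dt'$. We show that $\hat m=0$ on $\{x>0\}$. Since $\zeta$ is arbitrary, $m$ then vanishes on $\{x>0\}$, and Lemma 4.1 applies.

*Step 1: a Gaussian bound.* Start the process at $x=0$ and let $0<h\le T$ and $a\ge0$. Since $\sigma$ is bounded, $Q(X_h\ge1)\le Ce^{-1/(Ch)}$ and $Ee^{4aX_h}\le Ce^{Ca^2}$. The kernel bound gives $E|f(Y_h)|^2\le Ch^{-d/2}\|f\|_{L^2}^2$. Hölder's inequality with exponents $4,4,2$ yields

$$\int_{\{x\ge1\}}e^{ax}|f(y)|\,d|\hat m|\le Ce^{Ca^2}\|f\|_{L^2}.\tag{4.7}$$

Let $\chi(x)$ be smooth, with $\chi=0$ for $x\le1$ and $\chi=1$ for $x\ge2$. Define

$$G_f(u)=\int\chi(x)e^{ux}f(y)\,d\hat m .$$

By (4.7), $G_f$ is entire of order at most $2$, and it is bounded for $\operatorname{Re}u\le0$.

*Step 2: the equation.* Let $f$ be smooth and satisfy the boundary condition. Then

$$\mathcal L(\chi e^{ux}f)=e^{ux}\Big[\chi\,(L_u+ru)f+\tfrac12\sigma^2\chi''f+\chi'\big((u\sigma^2-\tfrac12\sigma^2+r)f+\sigma\beta\rho\cdot\nabla f\big)\Big].$$

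Apply (4.1) to $e^{-\zeta t'}\chi e^{ux}f$. The left side vanishes by hypothesis. The functions $\chi'$ and $\chi''$ are supported in $[1,2]$, so (4.7) gives

$$\big|G_{(\zeta-ru-L_u)f}(u)\big|\le Ce^{3|u|}\|f\|_{H^1}.\tag{4.8}$$

*Step 3: the resolvent.* Write $\nabla_\beta=\beta^T\nabla$ and put

$$\tilde v=|\sigma\rho-\nabla_\beta F|^2+\sigma^2(1-|\rho|^2),\qquad\varrho=\max_{\mathcal Y}\frac{|\sigma\rho-\nabla_\beta F|}{\sqrt{\tilde v}} .$$

Condition (2.6) says that $\varrho<1/\sqrt2$. Choose $\omega\in(0,\pi/4)$ with $\sin\omega>\varrho$.

The bilinear form of $\zeta-ru-L_u$ on $H^1(\mathcal Y)$ is

$$\mathfrak a_u(f,g)=\int\Big[\tfrac12\nabla_\beta f\cdot\nabla_\beta g-(\tilde\alpha\cdot\nabla f+u\sigma\rho\cdot\nabla_\beta f)\,g+\big(\zeta-ru-\tfrac12(u^2-u)\sigma^2\big)fg\Big]dy,$$

with a smooth vector field $\tilde\alpha$. Its natural boundary condition is the conormal one. For $\psi\in H^1$ let $N_1=\|\nabla_\beta\psi\|_{L^2}$ and $N_0=\|\sqrt{\tilde v}\,\psi\|_{L^2}$. For $|u|\ge1$, expanding the products gives

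$$\mathfrak a_u(e^{-uF}\psi,e^{uF}\bar\psi)=\tfrac12N_1^2-\tfrac12u^2N_0^2-u\,(j_1+ij_2)+O(N_0N_1+|u|N_0^2),$$

with the real numbers

$$j_1=\int\sigma\rho\cdot\operatorname{Re}(\bar\psi\nabla_\beta\psi)\,dy,\qquad j_2=\int(\sigma\rho-\nabla_\beta F)\cdot\operatorname{Im}(\bar\psi\nabla_\beta\psi)\,dy .$$

Multiply by $\bar u/|u|$ and take the imaginary part. The term $j_1$ drops out, and the principal terms become

$$-\frac{\operatorname{Im}u}{2|u|}\big(N_1^2+|u|^2N_0^2\big)-|u|\,j_2 .$$

Since $|j_2|\le\varrho N_0N_1$, we obtain for $|\operatorname{Im}u|\ge|u|\sin\omega$ that

$$\big|\mathfrak a_u(e^{-uF}\psi,e^{uF}\bar\psi)\big|\ge\tfrac12\big(\sin\omega-\varrho-C/|u|\big)\big(N_1^2+|u|^2N_0^2\big).$$

Let $|u|$ be large in this region and let $g$ be smooth. By the Lax–Milgram lemma, the equation $(\zeta-ru-L_u)f=g$ has a weak solution with

$$\|f\|_{H^1}\le Ce^{C|u|}\|g\|_{L^2}.$$

By elliptic regularity $f$ is smooth and satisfies the boundary condition.

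*Step 4: conclusion.* Combining Step 3 with (4.8) gives

$$|G_g(u)|\le Ce^{C|u|}\|g\|_{L^2}\qquad\text{whenever }|\operatorname{Im}u|\ge|u|\sin\omega .$$

By Step 1 the same bound holds for $\operatorname{Re}u\le0$. What remains is the sector $|\arg u|<\omega$, whose opening is less than $\pi/2$. As $G_g$ has order at most $2$, the Phragmén–Lindelöf principle extends the bound, with a larger $C$, to this sector.

So $G_g$ is bounded on the imaginary axis and of exponential type, and the type is bounded independently of $g$. By the Paley–Wiener theorem, $\hat m=0$ on $\{x>x_0\}$ for some $x_0$.

By (4.1), $\hat m$ solves $(\mathcal L^*-\zeta)\hat m=0$ in the connected open set $(0,\infty)\times\operatorname{int}\mathcal Y$. This equation has smooth real coefficients and is elliptic, because $|\rho|<1$. Hence $\hat m$ is a smooth function there, and it vanishes by Aronszajn's unique continuation theorem [5]. Finally, $\hat m$ does not charge $\mathbb R\times\partial\mathcal Y$, since $Y$ has a transition density. □

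*Proof of Theorem 2.6.* Let $\pi\in\mathcal M_P$. It is concentrated on $\{p=p_0\}$, by Theorem 3.3 in case (H), and by Theorem 3.2 and Assumption 2.5 in case (R).

In case (H), Lemma 4.2 gives $\pi=\pi_0$. In case (R), Lemma 4.3 gives $m_T=-\nu$, which vanishes on $\{x>0\}$. Condition (2.6) holds in both cases of Assumption 2.5. So Theorem 4.4 gives $\mu=0$, and then $\nu=-m_T=0$. Only the maturities in $J$ were used in case (R).

Thus $\mathcal M_P=\{\pi_0\}$, and Theorem 2.7 completes the proof. □

## 5. The Example of Maruhn and Sachs.

The example in [25] is an up-and-out call with $S_0=K=2750$, $D=3300$ and $T=1$. The model is Heston's, with $Y_0=0.04$ and $p_0=(1.5,\,0.04,\,0.2,\,-0.5)$. The interest rate is 5.5% and the dividend yield is 2.5%.

The dividend yield causes no difficulty. We take $r=3\%$ in (2.1). Discounting at a different rate multiplies each function $c_{K',T'}$ and the claim $g_{uo}$ by a constant, and leaves the space of static portfolios unchanged.

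For ten calls with maturities up to one year, [25] reports robust costs which rise from 1.62% to 2.17% of the spot as the parameter set grows. The reported model price is 1.60%. Now let the calls be chosen as in Definition 2.4, with $J$ equal to the week after $T$, and drop the position limits. By Theorem 2.6 the infimal cost is then the model price for each of these parameter sets. This remains true if the variance at liquidation ranges over all of $[0,\infty)$, whereas the computations in [25] confine it to a bounded interval.

The theorem also isolates the protection itself. Let $P'\subset P$ be closed with $p_0\notin P'$, and take $g=1_{\{p\in P'\}}$. Then there are static portfolios of arbitrarily small cost which never have a negative liquidation value, and whose discounted liquidation value is at least $1$ whenever the parameters have moved into $P'$.

## 6. Conclusions.

For Heston's model, and for reflected factor models under Assumption 2.5, we have determined the robust static super-replication price of a barrier option when calls expiring shortly after it are admitted and positions are unrestricted. It is the model price under today's parameters. Neither the correlation between stock and volatility nor the size of the compact parameter set forces a premium. For any family satisfying Assumption 2.1, only the parameters with today's long-run cumulants can influence the price.

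This gives an exact counterpart to the low costs found in [25], and it also shows what such costs measure. The belief that the future volatility surface stays within a time-homogeneous ergodic family is a very strong one. It lets a static portfolio insure against recalibration almost for free. In the models of Theorem 2.6, a positive premium in a computed hedge therefore comes from the restrictions on the instruments and on the positions. The hedges constructed here give no guarantee for surfaces outside the family.

Our argument is one of duality. It gives no bound on the number of calls or on the size of the positions. It remains open how fast the premium decreases as these limits are relaxed, and whether condition (2.6) can be removed for several factors.
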